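# Strategy-Proof Lotteries with Order-Optimal Egalitarian Rank in Categorized Domains with Smooth or Mallows Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a basic categorized domain, $n$ agents share $p$ categories of $n$ indivisible items each. Every agent ranks all $n^p$ bundles and receives one item per category. Mackin and Xia showed that for $p\ge2$, strategy-proofness, non-bossiness, and category-wise neutrality force a serial dictatorship. On uniformly random preferences, the last agent of a serial dictatorship has expected rank about $n^p/2$.

For every fixed $p\ge 2$, we construct a randomized mechanism that is strategy-proof and feasible at every profile, and whose expected *egalitarian rank* (the rank obtained by the worst-off agent) is $O(\log n)$ on uniformly random preferences. Up to a constant factor, this is optimal even without incentive constraints. The same holds for all *smooth* preference models, including independent Plackett–Luce preferences with unknown weights of bounded ratio. For the Mallows model with a uniformly random ground truth and fixed dispersion $\varphi<1$, the optimum is $\Theta(n\log n)$, and a single strategy-proof mechanism attains both rates. Our constants depend on $p$ and on the smoothness or dispersion parameter. We do not give a polynomial-time implementation.

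## 1 Introduction

Suppose a hospital has $n$ new residents, $n$ wards, and $n$ weekly schedules, and each resident needs one ward and one schedule. Whether a schedule is attractive depends on the ward that comes with it, so residents rank (ward, schedule) pairs. If they choose in turns, nobody gains from lying, but the last resident must take what remains. When tastes are diverse, this will typically be around her $(n^2/2)$-th choice. A planner who knew the rankings could give everyone one of her top $O(\log n)$ choices. Must the hospital accept this gap to obtain truthful reports?

This is a *basic categorized domain allocation problem* with $p=2$ categories, as formulated by Mackin and Xia [11]. They measured outcomes by the ranks of the allocated bundles, and compared mechanisms by simulation under the Mallows model. In their experiments, serial dictatorships had poor expected egalitarian rank, and the sequential mechanisms that did better were not strategy-proof. They left the theoretical analysis of expected ranks for randomized mechanisms as future work.

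A natural plan is to give each agent a uniform lottery over her top few bundles. This is truthful and has excellent ranks, but with two or more categories it meets three obstacles.

- *No spare items.* Every item must be allocated, so the bundles of $n-1$ agents determine the last one.
- *No Birkhoff–von Neumann theorem.* Individual lotteries that use each item exactly once in expectation need not come from any lottery over allocations.
- *No safe test.* Whether the lotteries can be combined depends on all the reports. If we test this and switch to another mechanism upon failure, an agent may lie to change the result of the test.

**Our Contributions.** We overcome these obstacles with the *relay mechanism*. It is strategy-proof in the sense of stochastic dominance at every profile, and it always outputs an allocation (Theorem 1). It can be made anonymous and category-wise neutral, and each agent sends only $O(\log^3 n)$ bits.

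Our main result is that, for fixed $p\ge2$ and $\Lambda\ge1$, the relay mechanism has expected egalitarian rank $O(\log n)$ in every $\Lambda$-smooth model (Theorem 2). These models allow the agents to have different distributions, and allow some items to be more popular than others by a bounded factor. The mechanism only needs to know $\Lambda$. In every such model, any mechanism has expected egalitarian rank $\Omega(\log n)$, and any serial dictatorship has $\Omega(n^p)$ (Proposition 1).

We then treat the Mallows model with a uniformly random ground truth, which is the model simulated in [11]. For fixed $p\geq 2$, one strategy-proof mechanism is within a constant factor of the optimal expected egalitarian rank for every fixed dispersion $\varphi\in(0,1]$ (Theorem 3). In all of these models, therefore, strategy-proofness costs only a constant factor in egalitarian rank.

**Related Work and Discussions.** The closest work is [11]. Monte and Tumennasan [13] proved a related dictatorship theorem that assumes Pareto optimality in place of neutrality. Both results concern deterministic, non-bossy mechanisms.

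For one category, Ortega and Klein [15] compare the ranks of standard strategy-proof mechanisms with those of the rank-minimizing assignment. There, deferred acceptance with random priorities already has maximum rank of order $\log^2 n$ on uniform preferences [16]. With $p$ categories, one could fix the allocation of $p-1$ of them and run such a mechanism on the last. This confines each agent to $n$ bundles, so her expected rank is $\Omega(n^{p-1})$. For $p\ge2$, we know of no earlier strategy-proof mechanism with expected egalitarian rank $o(n^{p-1})$ on uniform preferences.

The failure of decomposability is a known difficulty in multi-type allocation [17]. In other settings it is handled by scaling down the fractional solution [10] or by slightly exceeding the supplies [14]. Neither is allowed here. Recent truthful mechanisms for fair division [3, 8] assume additive valuations, for which only the probabilities of individual items matter for incentives.

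We use two combinatorial tools. One is the weighted independent transversal theorem of Aharoni, Berger, and Ziv [1]. The other, Lemma 3, is a partite form of a property established by Johansson, Kahn, and Vu [9] in their work on perfect matchings in random hypergraphs (see also [4]). Its proof follows their argument and is included for completeness. Letting one set of agents decide how another is treated is a familiar device, for example in impartial selection [2]. Our contribution is a way to turn a constant-factor decomposition, which exists only at typical profiles, into a mechanism that is exactly truthful and exactly feasible at all profiles.

## 2 Randomized Mechanisms for Categorized Domains

There are $n$ agents and $p\ge2$ disjoint categories $D_1,\ldots,D_p$ of $n$ items each. A *bundle* is an element of $\mathfrak D=D_1\times\cdots\times D_p$, and we write $N=n^p$. Agent $j$ has a linear order $R_j$ over $\mathfrak D$, and $\mathrm{Rank}(R_j,x)$ is the position of $x$ in $R_j$, the top position being $1$.

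A *matching* for a set of agents gives them pairwise disjoint bundles. An *allocation* is a matching for all agents. Its *egalitarian rank* is the largest rank that an agent assigns to her own bundle, and its *utilitarian rank* is the sum of these ranks. We write $\mathrm{OPT}$ for the smallest egalitarian rank of any allocation at the given profile.

**Definition 1.** A *randomized mechanism* maps each profile to a lottery over allocations. It is *strategy-proof* if, for every profile, every agent $j$, and every $t$, no misreport by $j$ increases her probability of receiving one of the top $t$ bundles of $R_j$.

Equivalently, truthful reporting maximizes expected utility for every utility function consistent with $R_j$ [6].

**Definition 2.** A *$\Lambda$-smooth model* gives each pair of an agent $j$ and a bundle $x$ a random cost $c_j(x)\in[0,1]$. The costs are independent and atomless, and
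$$t\le \Pr[c_j(x)\le t]\le \Lambda t\qquad\text{for all }t\in[0,1].$$
Each agent ranks the bundles by increasing cost.

Mechanisms see only the rankings. Rounding up, we take $\Lambda$ to be an integer. Asymptotic statements refer to $n\to\infty$ with $p$ and $\Lambda$ fixed.

**Example 1.** For $\Lambda=1$ the rankings are independent and uniform. More generally, let agent $j$ follow a Plackett–Luce model with weights $\lambda_j(x)\in[1,\Lambda]$. That is, she sorts the bundles by independent exponential variables $E_j(x)$ with these rates. The costs $1-e^{-E_j(x)}$ have distribution functions $1-(1-t)^{\lambda_j(x)}$, so the model is $\Lambda$-smooth. This covers logit utilities whose systematic parts are arbitrary numbers in an interval of length $\ln\Lambda$. □

The next proposition gives our two benchmarks.

**Proposition 1.** *In every $\Lambda$-smooth model, every serial dictatorship has expected egalitarian rank at least $n^p/(2\Lambda)$, and $\mathbb E[\mathrm{OPT}]=\Omega(\log n)$.*

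**Proof:** The bundle $x$ of the last agent $j$ is independent of her costs. Given $x$, any other bundle is cheaper with probability at least $\mathbb E[c_j(x)]\ge\int_0^{1/\Lambda}(1-\Lambda t)\,dt=1/(2\Lambda)$. This proves the first claim.

For the second, let $n$ be large, let $\rho=\lfloor \ln n/(16\Lambda)\rfloor$, and fix a set $I$ of $\lfloor n/2\rfloor$ items of $D_1$. At least $N/2$ bundles avoid $I$. Let $t_j$ be agent $j$'s $\rho$-th smallest cost among them. Costs are stochastically no larger than uniform ones, so $\mathbb E[t_j]\le 2\rho/N$. Hence $\sum_jt_j\le4\rho n/N$ with probability at least $1/2$.

Condition on such values of the $t_j$. Since $p\ge2$, they satisfy $\Lambda t_j\le1/2$. For $o\in I$, the probability that $c_j(x)>t_j$ for all $j$ and all $x\ni o$ is at least
$$\prod_j(1-\Lambda t_j)^{N/n}\ge e^{-8\Lambda\rho}\ge n^{-1/2}.$$
These events are independent for different $o\in I$, so one of them occurs with probability $1-o(1)$. Whoever receives that item has rank greater than $\rho$. ∎

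A *box of size $m$* consists of $m$ items from each category, and contains the $m^p$ bundles formed from them. A *fractional assignment* $y$ for a set of agents gives each of them a distribution $y_j$ over bundles. The *load* of an item $o$ is $\sum_j\sum_{x\ni o}y_j(x)$. We call $y$ *decomposable* if some random matching has the marginals $y_j$.

**Example 2.** Let $n=p=2$. Let $y_1$ be uniform on $\{11,22\}$ and $y_2$ be uniform on $\{12,21\}$. All loads equal $1$. However, each bundle of agent 1 intersects each bundle of agent 2, so $y$ is not decomposable. □

## 3 The Relay Mechanism

We first prove two lemmas. The first says that the difficulty in Example 2 disappears when all loads are small.

**Lemma 1.** *A fractional assignment whose loads are all at most $1/(3p)$ is decomposable.*

**Proof:** We use the following theorem of [1]; see also [7, Theorem 3]. Let the vertices of a graph of maximum degree $\Delta$ be partitioned into blocks of equal size $b>2\Delta$. Then, for any real vertex weights, some independent set has exactly one vertex in each block and has weight at least $1/b$ times the total weight.

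The fractional assignments in the lemma form a polytope with rational vertices, so it suffices to treat rational $y$. Let $b$ be a common denominator. The block of agent $j$ has $b\,y_j(x)$ copies of the pair $(j,x)$ for each bundle $x$. Join two vertices in different blocks if their bundles intersect. Every degree is at most $p\cdot b/(3p)=b/3$.

Thus, for any weights $\omega(j,x)$, some matching has weight at least $\sum_{j,x}\omega(j,x)y_j(x)$. No hyperplane therefore separates $y$ from the convex hull of the matchings. ∎

Let $C=C_{p+1}\ge10$ be the constant of Lemma 3 in Section 4. Its value plays no role in the incentive analysis. Put
$$K=K(m)=\lceil 2\Lambda C\ln m\rceil,\qquad q=\frac1{2\Lambda C}.$$

**Definition 3.** Let $A$ be an ordered group of $m$ agents and $T$ a box of size $m$, where $(m/2)^p\ge K$. The *capped rule* builds a fractional assignment $y^{A,T}$ one agent at a time. An item is *open* for agent $j$ if its load from the earlier agents is at most $4\Lambda$. A bundle of $T$ is open if all its items are. Agent $j$ gets the uniform distribution on her $K$ best open bundles.

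The pair $(A,T)$ is *good* if some decomposable fractional assignment $g$ for $A$ satisfies $q\,g\le y^{A,T}$ entrywise.

A matching for $A$ inside $T$ uses every item of $T$. So $g$ describes a lottery that clears the box exactly.

**Lemma 2.** *Under the capped rule, every agent has at least $(m/2)^p$ open bundles, and every load is at most $5\Lambda$. An agent's distribution under truthful reporting stochastically dominates her distribution under any misreport.*

**Proof:** The loads in a category sum to at most $m$, so at most $m/4$ of its items fail to be open. An agent adds load only to open items, and at most $1$ to each. Hence all loads are at most $4\Lambda+1\le5\Lambda$. Finally, an agent's open bundles do not depend on her report, and the uniform distribution on the best $K$ of them dominates the uniform distribution on any other $K$. ∎

The idea of the mechanism is as follows. Teams of agents are placed on a cycle, and each team usually passes a pool of unused items to the next. With a small probability, a team must instead use up its pool. Its groups then use the lotteries $g$, which are not truthful. We cancel their error exactly in the more likely event that the team passes items on, when Lemma 1 lets us prescribe a group's marginals.

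We use the constants
$$\ell=15p\Lambda,\qquad h=2\ell,\qquad \theta=\frac{q}{h+q},$$
and an integer $k\ge2$ such that
$$(1-\theta)^{k-1}\le\tfrac12(2kh)^{-p-1}.\tag{1}$$
A last constant $m_0$ is fixed in Section 4. For now we only need $(m/2)^p\ge K(m)$ for all $m\ge m_0$. All divisions of agents and items below follow fixed orders on their names, and each random draw uses its own independent seed.

A *team* consists of $h$ groups $A_a$ of $m$ agents, indexed by $a\in\mathbb Z_h$. Its *pool* is a box of size $hm$, which we cut into boxes $T_b$ of size $m$, indexed by $b\in\mathbb Z_h$. Given a team and its pool, we introduce the following notation.

- Let $y^{a,b}=y^{A_a,T_b}$ and $\bar y^a=\frac1h\sum_by^{a,b}$.
- Group $a$ is *good* if $(A_a,T_b)$ is good for every $b$, and *bad* otherwise. For a good group, fix witnesses $g^{a,b}$ as a function of the $y^{a,b}$, and let $\bar g^a=\frac1h\sum_bg^{a,b}$.
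- Group $a$ is *eligible* if groups $a-1,\ldots,a-\ell+1$ are all good.
- Let $z^a=(1+q)\bar y^a-q\bar g^a$ if group $a$ is good and eligible, and $z^a=\bar y^a$ otherwise.

---

**Protocol 1: The relay mechanism.** *Input:* $n$ agents and a box of size $n$.

1. If $n<khm_0$, run a serial dictatorship and stop. Otherwise let $m=\lfloor n/(kh)\rfloor$. The first $n-khm$ agents take, in turn, their best available bundles.
2. Divide the other agents into $k$ teams indexed by $\mathbb Z_k$. Cut the remaining items into boxes $S_i$ of size $hm$, for $i\in\mathbb Z_k$.
3. Declare each team *closing* independently with probability $\theta$. A team is *idle* if no *other* team is closing.
4. Process the teams in cyclic order, starting just after a closing team if there is one. If team $i-1$ is closing, or no team is closing, the pool $U_i$ of team $i$ is $S_i$. Otherwise $U_i$ is what team $i-1$ leaves of $U_{i-1}\cup S_i$. Team $i$ is treated as follows.

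   **(a) Idle.** Each group $a$ runs the protocol recursively on $T_a$.

   **(b) Neither idle nor closing.** Choose a group $a$ uniformly at random, and give it a random matching with marginals $z^a$. The other members of the team take, in turn, their best available bundles from $S_{i+1}$.

   **(c) Closing and not idle.** Choose $s\in\mathbb Z_h$ uniformly at random.
   - An eligible good group $a$ gets a random matching with marginals $g^{a,a+s}$.
   - An eligible bad group $a$ gets a random matching with marginals $\frac1\ell\sum_{t=0}^{\ell-1}y^{a,a+s+t}$. The unused items of these $\ell$ boxes are cut into $\ell-1$ boxes of size $m$, which go to groups $a+1,\ldots,a+\ell-1$.
   - An ineligible group $a$ that gets no box in this way gets $T_{a+s}$. Every ineligible group runs the protocol recursively on its box.

---

**Theorem 1.** *For all $p\ge2$, $\Lambda\geq 1$, and $n$, the relay mechanism outputs an allocation at every profile and is strategy-proof.*

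**Proof:** We use induction on $n$. Serial dictatorships give the base case.

**Step 1: the random matchings exist.** For a good group we have $q\bar g^a\le\bar y^a$. Thus $z^a$ is always nonnegative, and it gives each agent total mass $1$. The boxes $T_b$ are disjoint, so by Lemma 2 the loads of $z^a$ are at most $2\cdot5\Lambda/h=1/(3p)$. The marginals for an eligible bad group in (c) have loads at most $5\Lambda/\ell=1/(3p)$. Lemma 1 applies to both.

**Step 2: the outcome is an allocation.** In (b), the team takes $m$ items per category from $U_i$ and $(h-1)m$ from $S_{i+1}$. It therefore leaves a box of size $hm$, as required. In (a), it uses exactly its pool.

In (c), associate with each eligible bad group $a$ the arc $\{a,\ldots,a+\ell-1\}$. All its members except $a$ are ineligible. If two such arcs met, one would contain the first member of the other, which is eligible. So the arcs are disjoint. The groups of an arc together use exactly the boxes $T_{a+s},\ldots,T_{a+s+\ell-1}$, and every other group $a'$ uses exactly $T_{a'+s}$. Again the team uses exactly its pool. Hence every item is allocated exactly once.

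**Step 3: what an agent cannot influence.** Fix the random seeds and consider group $a$ of team $i$. We claim two facts.

- **(F1)** The pool $U_i$ does not depend on the reports of team $i$. If team $i$ is not idle, $U_i$ does not depend on whether it is closing either.
- **(F2)** Whether group $a$ makes a recursive call, and the box for that call, do not depend on the reports of group $a$.

For (F1), if no team is closing then $U_i=S_i$. Otherwise go backwards from $i$ to the nearest closing team, which is $i$ itself only if $i$ is idle. Given the boxes from line 2, the pool $U_i$ is produced by the teams strictly between that team and $i$.

For (F2), case (a) follows from (F1), and case (b) has no recursive call. In case (c), the eligibility of $a$ depends on groups $a-1,\ldots,a-\ell+1$. Its box depends on which of these groups, if any, is eligible and bad, and on the matching of that group. Only groups $a-1,\ldots,a-2\ell+2$ are involved. Since $h=2\ell$, none of them is $a$.

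**Step 4: truthfulness.** The agents who pick in line 1 cannot gain by lying, and later agents do not affect their picks. Let $j$ belong to group $a$ of team $i$, and condition on which other teams are closing. If team $i$ is idle, (F2) and the induction hypothesis apply.

Otherwise condition also on $U_i$. By (F1), team $i$ is still closing with probability $q/(h+q)$. For each group, the probability that the team is not closing and that this group is chosen in (b) is $1/(h+q)$.

If a group other than $a$ is chosen, $j$ takes her best available bundle from $S_{i+1}$. The chosen group takes items only from $U_i$, so the bundles available to $j$ do not depend on her report. She cannot gain in these events.

It remains to consider the two events that team $i$ is closing and that group $a$ is chosen. Agent $j$ cannot change whether her group is eligible.

*Suppose group $a$ is eligible.* If it is good, we average over $s$ and find that the two events together contribute
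$$\frac{q}{h+q}\,\bar g^a_j+\frac1{h+q}\Big((1+q)\bar y^a_j-q\bar g^a_j\Big)=\frac{1+q}{h+q}\,\bar y^a_j$$
to the distribution of her bundle. If it is bad, her distribution is $\bar y^a_j$ in both events, and the contribution has the same expression. So although her report may change whether her group is good, the contribution is always $\frac{1+q}{h+q}\bar y^a_j$. By Lemma 2, truthful reporting is best.

*Suppose group $a$ is not eligible.* If it is chosen, she gets $\bar y^a_j$, and Lemma 2 applies. If the team is closing, (F2) and the induction hypothesis apply. ∎

**Remarks.** Applying a uniformly random relabeling of the agents, and of the items in each category, makes the mechanism anonymous and category-wise neutral in distribution. This preserves Theorem 1 and the rank bound below.

Agents need not submit full rankings. In one call, an agent names at most $hK+1$ bundles, and she takes part in $O(\log n)$ calls. She therefore sends $O(\log^3n)$ bits, compared with $\Theta(n^p\log n)$ for a full ranking.

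## 4 Rank Efficiency for Smooth Preferences

In this section we show that groups are almost always good, so that recursive calls are rare. An *$r$-partite hypergraph* has $r$ disjoint sets of vertices, called parts, and each edge contains one vertex from each part. A *perfect matching* is a set of edges that partitions the vertices.

**Lemma 3 (after Johansson, Kahn, and Vu [9]).** *For every $r\ge2$ there is a constant $C_r\ge10$ with the following property. Let $C_r\ln m\le D\le m^{r-1}$. Form an $r$-partite hypergraph with parts of size $m$ by including each possible edge independently with probability $D/m^{r-1}$. With probability $1-O(1/m)$, uniformly in $D$, there is a distribution over its perfect matchings under which every edge has probability at most $C_r/D$.*

The proof is in the appendix.

**Lemma 4.** *In any $\Lambda$-smooth model, a fixed pair $(A,T)$ of size $m$ fails to be good with probability at most $\varepsilon(m)=O(1/m)$, where the function $\varepsilon$ depends only on $p$ and $\Lambda$.*

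**Proof:** Let $m$ be large, and put $t_-=K/(2\Lambda m^p)$ and $t_+=2K/m^p$. Consider the following statements about agents of $A$ and bundles of $T$.

1. Every agent has at most $K$ bundles of cost at most $t_-$.
2. Every agent has at least $K$ bundles of cost at most $t_+$.
3. For every item $o$, at most $4\Lambda K$ pairs $(j,x)$ with $x\ni o$ have cost at most $t_+$.

The three counts have expectation at most $K/2$, at least $2K$, and at most $2\Lambda K$, respectively. Since $K\ge20\ln m$, Chernoff bounds show that all three statements hold except with probability at most $(p+2)me^{-K/6}=O(1/m)$.

Assume they hold. By 2 and 3, the uniform distributions on the agents' top $K$ bundles of $T$ have loads at most $4\Lambda$. All items therefore stay open, and $y^{A,T}$ consists of exactly these distributions. By 1, $y^{A,T}_j(x)=1/K$ whenever $c_j(x)\le t_-$.

View the pairs $(j,x)$ with $c_j(x)\le t_-$ as the edges of a $(p+1)$-partite hypergraph on $A$ and the items of $T$. The edges are independent, and each has probability at least $t_-$. After independent thinning, each has probability exactly $t_-$. Lemma 3 then applies with $D=K/(2\Lambda)\ge C\ln m$.

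Except with probability $O(1/m)$, it gives a decomposable $g$ that is supported on these edges and has entries at most $2\Lambda C/K=1/(qK)$. Thus $qg\le y^{A,T}$. ∎

We now fix $m_0$ so that every $m\ge m_0$ satisfies
$$(m/2)^p\ge K(m),\qquad m\ge 2kh(h+1),\qquad \ell h\,\varepsilon(m)\le\tfrac12(2kh)^{-p-1}.\tag{2}$$

**Theorem 2.** *Fix $p\ge2$ and $\Lambda\ge1$. In every $\Lambda$-smooth model, the relay mechanism has expected egalitarian rank $O(\log n)$. This is at most a constant times $\mathbb E[\mathrm{OPT}]$, where the constant depends only on $p$ and $\Lambda$.*

**Proof:** Let $\gamma(n)$ be the supremum, over all $\Lambda$-smooth models with $n$ agents, of the expected largest cost of an allocated bundle. We first bound $\gamma(n)$ for $n\ge khm_0$, and then pass from costs to ranks. Note that $n\le2khm$.

**Step 1: agents who make no recursive call.** Put $L=(m/2)^p$. An agent who picks in line 1 or in case (b) takes her best bundle from a set of at least $m^p$ bundles. Every other such agent $j$ receives a bundle in the support of some $y^{a,b}_j$. This is one of her $K$ best among at least $L$ open bundles.

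Thus each of these agents gets one of her $K$ cheapest bundles from one of at most $h+1$ sets. Each set has size at least $L$. By (F1) and the order of choices, each set is independent of her costs.

For one such set and any $t\ge2$, a Chernoff bound shows that the $K$-th smallest cost exceeds $tK/L$ with probability at most $e^{-tK/8}$. By (2), the number of pairs of an agent and a set is at most $n(h+1)\le m^2\le e^{K/8}$. So the largest cost among these agents exceeds $tK/L$ with probability at most $e^{-(t-1)}$. Its expectation is at most $3K/L$.

**Step 2: recursive calls.** A group makes a recursive call only if its team is idle or one of its $\ell-1$ predecessors is bad. By (F1), a team's pool is independent of its costs, so Lemma 4 applies. By (1) and (2), the probability of a call is at most
$$(1-\theta)^{k-1}+\ell h\,\varepsilon(m)\le(2kh)^{-p-1}.$$
By (F2), conditioning on the call and on its box does not change the distribution of the group's costs. The call therefore has expected largest cost at most $\gamma(m)$. There are $kh$ groups, so
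$$\gamma(n)\le 3K(2/m)^p+kh\,(2kh)^{-p-1}\gamma(m).$$
Multiplying by $n^p\le(2khm)^p$ gives
$$n^p\gamma(n)\le 3K(4kh)^p+\tfrac12\,m^p\gamma(m).$$
Here $K=O(\log n)$, and $n^p\gamma(n)\le(khm_0)^p$ in the base case. By induction, $\gamma(n)=O(\log n/n^p)$.

**Step 3: from costs to ranks.** The probability that a given agent has at least $\rho$ bundles of cost at most $\rho/(6\Lambda N)$ is at most
$$\binom N\rho\Big(\frac{\rho}{6N}\Big)^\rho\le(e/6)^\rho\le2^{-\rho}.$$
Let $Y$ be the largest $\rho$ for which this happens to some agent, or $0$ if there is none. Then $\Pr[Y\ge t]\le n2^{1-t}$, so $\mathbb E[Y]=O(\log n)$. For all $j$ and $x$,
$$\mathrm{Rank}(R_j,x)\le 6\Lambda N\,c_j(x)+Y.\tag{3}$$
The expected egalitarian rank is thus at most $6\Lambda N\gamma(n)+\mathbb E[Y]=O(\log n)$. The comparison with $\mathrm{OPT}$ follows from Proposition 1. ∎

In particular, the expected utilitarian rank in a smooth model is $O(n\log n)$. This is within a logarithmic factor of the trivial lower bound $n$. By Proposition 1, every lottery over serial dictatorships has expected utilitarian rank $\Omega(n^p)$.

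## 5 Rank Efficiency for Mallows Preferences

We now consider the distribution used in the experiments of [11]. A ground truth $W$ is drawn uniformly from the linear orders over $\mathfrak D$. Given $W$, the agents' rankings are independent. A ranking has probability proportional to $\varphi^{\kappa}$, where $\kappa$ is its Kendall-tau distance from $W$ [12]. The case $\varphi=1$ is the $1$-smooth model. For fixed $\varphi<1$ the agents nearly agree, so one agent's report is a good guide to the preferences of the others.

For $n\ge4$, the *hybrid mechanism* splits the agents into two halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and gives each half a fixed box of its size. Say that a half *agrees* if, for every bundle, the ranks reported by its first two agents differ by at most $\sqrt n$. Each half is then treated according to the reports of the *other* half.

- If the other half agrees, partition the box into bundles so as to minimize their largest rank in the report of the other half's first agent. Hand out these bundles in a fixed order.
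- Otherwise, run the relay mechanism on the box.

**Theorem 3.** *Fix $p\ge2$ and $\Lambda\ge1$. The hybrid mechanism is strategy-proof and has the following guarantees.*

1. *In every $\Lambda$-smooth model, both its expected egalitarian rank and $\mathbb E[\mathrm{OPT}]$ are $\Theta(\log n)$.*
2. *In the Mallows model with a uniformly random ground truth and any fixed $\varphi\in(0,1)$, both are $\Theta(n\log n)$.*

**Proof:** An agent cannot influence which rule is applied to her half. The first rule ignores her report, and the second is strategy-proof by Theorem 1.

**Part 1.** Let $u=\lfloor\sqrt n\rfloor$. If a half agrees, the top $u$ bundles of its first agent are among the top $2u$ of its second agent. Then either all these $u$ bundles cost the second agent at most $1/(2\Lambda)$, or fewer than $2u$ bundles in total do. The probability of this is at most $2^{-u}+e^{-\Omega(N)}=o(1/N)$, so agreement adds $o(1)$ to the expected egalitarian rank.

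On each half, the relay mechanism has expected largest cost $O(\log n/N)$ by the proof of Theorem 2. Inequality (3) and Proposition 1 finish this part.

**Part 2.** Let $\Delta=\max_{j,x}|\mathrm{Rank}(R_j,x)-\mathrm{Rank}(W,x)|$. In a Mallows ranking, a given element is displaced by at least $t$ positions with probability at most $2\varphi^t$, for every integer $t\geq1$ [5, Theorem 1.1]. Hence $\Pr[\Delta\ge t]\le2nN\varphi^t$. It follows that $\mathbb E[\Delta]=O(\log n)$, and that both halves agree except with probability $o(1/N)$.

For a box $T$, let $\beta_T$ be the least $\rho$ such that $T$ can be partitioned into bundles from the top $\rho$ of $W$. Under the first rule, the chosen bundles have rank at most $\beta_T+\Delta$ for the reporting agent. They therefore have rank at most $\beta_T+3\Delta$ for their recipients. For the upper bound, it suffices to show that $\mathbb E[\beta_T]=O(n\log n)$ for each of the two boxes.

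Give every bundle an independent Poisson process of rate $1$, and let $W$ order the bundles by first arrival. Let $T$ have size $m$, and define $t_0$ by $1-e^{-t_0}=C_p\ln m/m^{p-1}$. Consider the bundles of $T$ with an arrival in a given time interval of length $t_0$. For large $n$, Lemma 3 with $r=p$ shows that they contain a partition of $T$ with probability at least $1/2$.

Disjoint intervals are independent, so such a partition appears after expected time at most $2t_0=O(\log n/n^{p-1})$. A first arrival occurs by time $t$ with probability at most $t$, so the argument for (3) applies to $W$ with $\Lambda=1$. This gives $\mathbb E[\beta_T]=O(n\log n)$.

For the lower bound, let $t_1=\ln n/(2n^{p-1})$. Each item of $D_1$ independently has probability $n^{-1/2}$ that no bundle containing it arrives by time $t_1$. With probability $1-o(1)$, some item has this property and, by a Chernoff bound, at least $n\ln n/4$ bundles arrive by time $t_1$. Whoever receives that item has rank at least $n\ln n/4-\Delta$. Thus $\mathbb E[\mathrm{OPT}]=\Omega(n\log n)$. ∎

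## 6 Summary and Future Work

For a fixed number $p\ge2$ of categories, we have determined the order of the best expected egalitarian rank of strategy-proof randomized mechanisms in two classes of models. It is $\Theta(\log n)$ in smooth models, and $\Theta(n\log n)$ in the Mallows model with a random ground truth and fixed $\varphi<1$. Both rates match the optimum without incentive constraints.

Several questions remain open. Our constants are very large, and we do not know how to test goodness or compute the witnesses $g$ in polynomial time. For the utilitarian rank in smooth models, a logarithmic gap remains. The relay mechanism does not guarantee ex post Pareto optimality, and its truthfulness relies on cancellation between different random outcomes. We would like to know whether any deterministic strategy-proof mechanism achieves expected egalitarian rank $o(n^{p-1})$ on uniformly random preferences.

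## References

[1] R. Aharoni, E. Berger, and R. Ziv. 2007. Independent systems of representatives in weighted graphs. *Combinatorica* 27, 253–267.

[2] N. Alon, F. Fischer, A. D. Procaccia, and M. Tennenholtz. 2011. Sum of us: Strategyproof selection from the selectors. In *Proceedings of TARK*.

[3] M. Babaioff, U. Feige, and N. Manaker Morag. 2026. Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211.

[4] D. Bal and A. Frieze. 2016. Rainbow matchings and Hamilton cycles in random graphs. *Random Structures & Algorithms* 48, 503–523.

[5] N. Bhatnagar and R. Peled. 2015. Lengths of monotone subsequences in a Mallows permutation. *Probability Theory and Related Fields* 161, 719–780. arXiv:1306.3674.

[6] A. Gibbard. 1977. Manipulation of schemes that mix voting with chance. *Econometrica* 45, 665–681.

[7] A. Graf, D. G. Harris, and P. Haxell. 2021. Algorithms for weighted independent transversals and strong colouring. In *Proceedings of SODA*. Extended version: arXiv:1907.00033.

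[8] D. Halpern, A. Psomas, and S. Zhang. 2026. Truthful fair division under stochastic valuations. arXiv:2602.12359.

[9] A. Johansson, J. Kahn, and V. Vu. 2008. Factors in random graphs. *Random Structures & Algorithms* 33, 1–28. arXiv:0803.3406.

[10] R. Lavi and C. Swamy. 2011. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58(6).

[11] E. Mackin and L. Xia. 2015. Allocating indivisible items in categorized domains. arXiv:1504.05932.

[12] C. L. Mallows. 1957. Non-null ranking models. I. *Biometrika* 44, 114–130.

[13] D. Monte and N. Tumennasan. 2015. Centralized allocation in multiple markets. *Journal of Mathematical Economics* 61, 74–85.

[14] T. Nguyen, A. Peivandi, and R. Vohra. 2016. Assignment problems with complementarities. *Journal of Economic Theory* 165, 209–241.

[15] J. Ortega and T. Klein. 2023. The cost of strategy-proofness in school choice. *Games and Economic Behavior* 141. arXiv:2204.07255.

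[16] B. Pittel. 1992. On likely solutions of a stable marriage problem. *Annals of Applied Probability* 2, 358–401.

[17] H. Wang, S. Sikdar, X. Guo, L. Xia, Y. Cao, and H. Wang. 2020. Multi-type resource allocation with partial preferences. In *Proceedings of AAAI*. arXiv:1906.06836.

## Appendix: Full Proofs

### Proof of Lemma 3

We follow the entropy and edge-deletion method of [9]. Throughout, $m$ is sufficiently large in terms of $r$. Put
$$d=r-1,\qquad \lambda=(3r+4)\ln m,\qquad B=e^{4d+22},\qquad C_0=4\cdot64^d,$$
and let $C_r=128BC_0(3r+4)$. In Steps 1–3, $D$ is any number with $64BC_0\lambda\le D\le m^d$.

A *tuple* has one vertex from each part, and need not be an edge. Let $\Phi(H)$ be the number of perfect matchings of $H$. For a tuple $Z$, let $w(Z)=\Phi(H-Z)$, where $H-Z$ is obtained by deleting the vertices of $Z$. If $Z$ is an edge, then $w(Z)$ counts the perfect matchings that contain it.

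**Step 1: typical hypergraphs.** Let $X$ be a sum of independent random variables in $[0,\tau]$, with mean $\mu$. By convexity, $\mathbb E[e^{X/\tau}]\le e^{(e-1)\mu/\tau}$ and $\mathbb E[e^{-X/\tau}]\le e^{-(1-1/e)\mu/\tau}$. By Markov's inequality, with probability at least $1-2e^{-\lambda}$,
$$\mu/2-\lambda\tau\le X\le2\mu+\lambda\tau.\tag{4}$$

Take a tuple $Z$, a vertex $u\in Z$, and another vertex $v$ in the part of $u$. Let $U$ range over the sets that avoid $Z$ and have one vertex from each of the other $d$ parts. Define
$$a(U)=\Phi(H-Z-v-U),\qquad X_u=\sum_{U:\,U\cup\{u\}\in H}\min\{a(U),\tau\},$$
and define $X_v$ in the same way, with the same weights $a(U)$. Call $H$ *$D$-typical* if the following hold.

- **(T1)** Every degree is at most $3D$.
- **(T2)** We have $X_u\ge X_v/4-2\lambda\tau$ for all $Z,u,v$ as above and all $\tau=2^i$ with integer $|i|\le m^2$.
- **(T3)** For every vertex $v$,
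$$\Phi(H)\ge\frac{D}{2m^d}\sum_{Z\ni v}w(Z)-\lambda\max_{Z\ni v}w(Z),$$
where $Z$ ranges over all tuples containing $v$.

Suppose the edges are independent with probability $D/m^d$. Then (T1) follows from (4) with $\tau=1$. For (T2), condition on the edges that avoid $u$ and $v$. This fixes the weights $a(U)$, and $X_u$ and $X_v$ have the same mean, so we apply (4) to both. For (T3), condition on the edges that avoid $v$, and apply (4) to $\Phi(H)=\sum_{Z\ni v,\,Z\in H}w(Z)$.

There are $O(m^{r+3})$ conditions. So $H$ fails to be $D$-typical with probability $O(m^{r+3}e^{-\lambda})$.

**Step 2: replacing one vertex.** Let $H$ be $D$-typical. Call a tuple $Z$ *rich* if $\ln w(Z)\ge(m-1)(\ln D-d-3)$. We claim that if $Z$ is rich and $u\in Z$, then at least half of the other vertices $v$ in the part of $u$ satisfy
$$w(Z-u+v)\ge w(Z)/16.\tag{5}$$

Take a uniformly random perfect matching of $H-Z$, and let $\pi_v$ be the distribution of its edge at $v$. Thus $\pi_v$ gives the edge $U\cup\{v\}$ probability $a(U)/w(Z)$. The edges at these $m-1$ vertices determine the matching, so the entropies satisfy $\sum_v\mathrm{Ent}(\pi_v)\ge\ln w(Z)$.

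The numbers $\delta_v=\ln(3D)-\mathrm{Ent}(\pi_v)$ are nonnegative by (T1), and their average is at most $d+5$. Hence $\delta_v\le2d+10$ for at least half of the vertices $v$.

Fix such a $v$. Let $\alpha$ be the total mass of the atoms of $\pi_v$ that exceed $B/D$. There are fewer than $D/B$ such atoms, so
$$\mathrm{Ent}(\pi_v)\le\ln2+\alpha\ln(D/B)+(1-\alpha)\ln(3D).$$
Therefore $\alpha\ln(3B)\le\delta_v+\ln2\le2d+11$, which gives $\alpha\le1/2$.

Choose a power of two $\tau$ with $Bw(Z)/D\le\tau<2Bw(Z)/D$. It is covered by (T2), because $1\le w(Z)\le(m!)^d$. Truncation at $\tau$ does not affect atoms of mass at most $B/D$, so $X_v\ge w(Z)/2$. Now
$$w(Z-u+v)=\sum_{U:\,U\cup\{u\}\in H}a(U)\ \ge\ X_u\ \ge\ \frac{w(Z)}8-\frac{4B\lambda\, w(Z)}D\ \ge\ \frac{w(Z)}{16}.$$
This proves (5).

**Step 3: many matchings imply that no edge is overused.** Let $H$ be $D$-typical, and suppose that
$$\ln\Phi(H)\ge m(\ln D-d-2).\tag{6}$$
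We claim that every edge lies in at most a $C_0/D$ fraction of the perfect matchings.

Let $Z^*$ maximize $w$ over all tuples, and put $w^*=w(Z^*)$. By (T1), $\Phi(H)\le3Dw^*$. Together with (6), this shows that every tuple with $w(Z)\ge16^{-d}w^*$ is rich.

Fix $v\in Z^*$. Starting from $Z^*$, apply (5) successively in each of the $d$ parts that do not contain $v$. We obtain at least $((m-1)/2)^d\ge(m/4)^d$ distinct tuples $Z\ni v$ with $w(Z)\ge16^{-d}w^*$. By (T3),
$$\Phi(H)\ge\Big(\frac{D}{2\cdot64^d}-\lambda\Big)w^*\ge\frac{D}{C_0}\,w^*,$$
which proves the claim.

**Step 4: deleting edges.** Now let $D$ be as in the lemma, and put $M_0=\lceil mD/2\rceil$. Start from the complete $r$-partite hypergraph and delete its edges in uniformly random order. For $M_0\le M\le m^r$, let $H_M$ be the hypergraph with $M$ edges left, and let $D_M=M/m$. By the choice of $C_r$, Steps 1–3 apply to every $D_M$.

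The law of $H_M$ is that of the independent model with edge probability $M/m^r$, conditioned on having $M$ edges. This condition has probability at least $1/(m^r+1)$, since $M$ is the most likely number of edges. By Step 1 and a union bound over $M$, every $H_M$ is $D_M$-typical except with probability $O(m^{3r+3}e^{-\lambda})=O(1/m)$.

Call $H_M$ *flat* if it has a perfect matching and every edge lies in at most a $C_0m/M$ fraction of its perfect matchings. Stop the process when it reaches $M_0$ or a hypergraph that is not flat. Before it stops, let $\xi_M$ be the fraction of the perfect matchings of $H_M$ that are destroyed by the next deletion.

Each perfect matching has $m$ edges, so $\xi_M$ has conditional mean $m/M$. Also $0\le\xi_M\le C_0m/M\le1/2$, and
$$\sum_{M>M_0}(C_0m/M)^2\le C_0^2m^2/M_0\le m.$$
The stopped martingale with increments $\xi_M-m/M$ therefore has variance at most $m$. By Kolmogorov's maximal inequality, it stays below $m$ except with probability at most $1/m$.

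Assume that it does, and that every $H_M$ is $D_M$-typical. Suppose $H_{M'}$ is flat for all $M'>M$. The complete hypergraph has $(m!)^d$ perfect matchings, and $\ln(1-\xi)\ge-\xi-\xi^2$ on $[0,1/2]$. Hence
$$\begin{aligned}\ln\Phi(H_M)&\ge d\ln m!-\sum_{M'>M}(\xi_{M'}+\xi_{M'}^2)\\&\ge dm(\ln m-1)-m\ln(m^r/M)-2m\\&=m(\ln D_M-d-2).\end{aligned}$$
By Step 3, $H_M$ is flat. By downward induction, $H_{M_0}$ is flat with probability $1-O(1/m)$.

Finally, the hypergraph in the lemma has at least $M_0$ edges except with probability at most $e^{-mD/8}$. In that case, a uniformly random set of $M_0$ of its edges has the law of $H_{M_0}$. When this set is flat, the uniform distribution over its perfect matchings uses each edge with probability at most $C_0m/M_0\le2C_0/D\le C_r/D$. ∎
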